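# On relaxed and contraction-proximal point algorithms with relaxation factors in [0, 2]

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study two proximal algorithms for maximal monotone operators with a zero in Hilbert spaces, allowing relaxation factors in the closed interval $[0,2]$. For the relaxed algorithm, we determine all sequences of factors that give weak convergence for every choice of steps bounded away from zero. For the contraction algorithm, we assume that the steps are bounded away from zero, and bounded above where the factor is near $2$. We then find a necessary and sufficient condition for strong convergence under every slowly varying rescaling of the steps. An example shows that, for a single sequence of steps, plane rotations do not decide convergence. These theorems extend results of Wang-Wang and Wang-Cui.

**Keywords:** maximal monotone operator, proximal point algorithm, over-relaxation, Halpern iteration

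## 1. Introduction

Let $H$ be a real Hilbert space and $A$ a maximal monotone operator on $H$. The zero set $S=A^{-1}(0)$ is always assumed nonempty. We write $P_S$ for the projection onto $S$ and $J_c=(\mathrm{Id}+cA)^{-1}$ for the resolvent.

Two variants of Rockafellar's proximal point algorithm [1] concern us. The relaxed proximal point algorithm (RPPA), studied in [2, 3], is

$$\tilde x_n=J_{c_n}(x_n+e_n),\qquad x_{n+1}=(1-\rho_n)x_n+\rho_n\tilde x_n. \tag{1.1}$$

The contraction-proximal point algorithm (CPPA) of Marino and Xu [4] and Yao and Noor [5] uses an anchor $u\in H$ to force strong convergence:

$$x_{n+1}=\lambda_nu+(1-\lambda_n)\big((1-\rho_n)x_n+\rho_nJ_{c_n}x_n\big)+e_n. \tag{1.2}$$

Wang and Wang [6] treated both for steps $c_n\ge\bar c>0$. They obtained weak convergence of (1.1) for $0<\delta\le\rho_n\le2-\delta$. They obtained strong convergence of (1.2) for $0<\delta\le\rho_n\le1$, provided that $\lambda_n\to0$, $\sum_n\lambda_n=\infty$ and $c_{n+1}-c_n\to0$.

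The underlying operators remain nonexpansive for all $\rho_n\in[0,2]$. Near $\rho_n=2$, however, the usual energy inequality loses control of $x_n-J_{c_n}x_n$, and the variation of the steps begins to matter. We prove two characterizations on this closed range, both for steps bounded away from zero.

- Theorem 5 identifies the factors $(\rho_n)$ for which the RPPA converges weakly for all such steps.
- Theorem 6 identifies the parameters for which the CPPA converges strongly under all slow rescalings of the steps. It assumes that $c_n$ is bounded where $\rho_n$ is near $2$.

Guarantees over a class of steps are what is needed when steps are tuned during a computation. We do not characterize convergence for one fixed sequence of steps; Example 9 shows that nonlinear effects enter that question.

## 2. Some lemmas

We use the following standard facts [7]. The map $2J_c-\mathrm{Id}$ is nonexpansive with fixed point set $S$. Every monotone set has a maximal monotone extension. Every nonexpansive map on a subset of $H$ extends to one of the form $2J_1-\mathrm{Id}$ for some maximal monotone operator (Kirszbraun, Minty). If $\|x_n-z\|$ converges for each $z\in S$ and all weak cluster points of $(x_n)$ lie in $S$, then $(x_n)$ converges weakly (Opial). By maximality, $x\in S$ whenever $\langle w^*,x-w\rangle\le0$ for all $w$ and all $w^*\in Aw$.

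An *interval* is a finite set $I$ of consecutive indices. For a real sequence $(t_n)$ we write $t(I)=\sum_{n\in I}t_n$. Let $\rho_n\in[0,2]$ and $c_n\ge\bar c>0$, fix $\kappa\in(0,1]$, and put

$$T_n=(1-\rho_n)\mathrm{Id}+\rho_nJ_{c_n},\qquad d_n=\rho_n(2-\rho_n),$$

$$R=\{n:\rho_n>2-\kappa\},\qquad \tau_n=\#\{j\in R:j\le n\}.$$

Indices in $R$ are called *reflecting*. Note that $2-\rho_n\le d_n$ on $R$, and $\rho_n\le d_n/\kappa$ off $R$.

Consider a bounded sequence with $x_{n+1}=T_nx_n+v_n$. Set

$$y_n=J_{c_n}x_n,\qquad a_n=(x_n-y_n)/c_n\in Ay_n,\qquad s_n=\|x_n-y_n\|.$$

These are bounded, and

$$x_{n+1}=\begin{cases}y_n-c_na_n+f_n,&n\in R,\\ x_n+f_n,&n\notin R,\end{cases}\qquad \|f_n\|\le \frac{d_ns_n}{\kappa}+\|v_n\|. \tag{2.1}$$

For $z\in S$ define

$$E_n^z=\|x_n-z\|^2-\|T_nx_n-z\|^2,\qquad g_n^z=\|f_n\|+\mathbf 1_R(n)\langle a_n,y_n-z\rangle.$$

For a finitely supported probability vector $\pi$, let $Y(\pi)$, $B(\pi)$ and $G^z(\pi)$ be the $\pi$-averages of $y_n$, $a_n$ and $\langle a_n,y_n-z\rangle$. Constants $C$ may depend on the sequence and on $z$, but never on an interval.

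**Lemma 1.** *Let $z\in S$. Then:*

(1) $E_n^z=2\rho_nc_n\langle a_n,y_n-z\rangle+d_ns_n^2$, *and both terms are nonnegative;*

(2) *for every interval $I$,*

$$E^z(I)\le C\Big(1+\sum_{n\in I}\|v_n\|\Big),\qquad g^z(I)\le C\Big(\sqrt{d(I)E^z(I)}+E^z(I)+\sum_{n\in I}\|v_n\|\Big);$$

(3) $\langle w^*,Y(\pi)-w\rangle+\langle B(\pi),w-z\rangle\le G^z(\pi)$ *whenever $w^*\in Aw$.*

*Proof.* For (1), expand $T_nx_n=x_n-\rho_nc_na_n$ and use $x_n=y_n+c_na_n$; boundedness is not needed here. The first estimate in (2) follows by telescoping. The second follows from (1), (2.1) and the Cauchy-Schwarz inequality. For (3), average $\langle a_n-w^*,y_n-w\rangle\ge0$. ∎

The next lemma needs the assumption

$$\sup\{c_n:n\in R\}<\infty, \tag{2.2}$$

which is vacuous if $R=\emptyset$. Under it we fix $b\ge2\bar c$ with $b\ge2c_n$ for all $n\in R$.

**Lemma 2.** *Assume* (2.2) *and let $z\in S$.*

(1) *For each $N$ there is $C_N$ such that, for every interval $I$,*

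$$\sum_{\substack{j,n\in I\cap R\\ 0<\tau_n-\tau_j\le N}}\langle a_n-a_j,y_n-y_j\rangle\le C_N\big(1+g^z(I)\big).$$

(2) *If $l_k\le m_k$ and $s_{l_k}+g^z([l_k,m_k))\to0$, then every weak cluster point of $(x_{m_k})$ lies in $S$.*

*Proof.* Translate so that $z=0$, and drop the superscript. Let $I=[l,m)$ and $\Delta=s_l+g(I)$. Put $\beta_n=2c_n/(b+c_n)\in[\bar c/b,2/3]$ on $R$, and $\beta_n=0$ elsewhere. With $\mathbf 1_n$ the unit mass at $n$, define

$$\pi_l=\mathbf 1_l,\qquad \pi_{n+1}=(1-\beta_n)\pi_n+\beta_n\mathbf 1_n.$$

Write $Y_n=Y(\pi_n)$, $B_n=B(\pi_n)$ and $r_n=x_n-Y_n+bB_n$.

On $R$ we have $y_n-c_na_n=\beta_n(y_n-ba_n)+(1-\beta_n)x_n$. Hence $r_{n+1}=(1-\beta_n)r_n+f_n$ for every $n\ge l$. Thus $h_n=\|r_n\|+G(\pi_n)$ satisfies $h_l\le Cs_l$ and $h_{n+1}\le(1-\beta_n)h_n+g_n$. Summation gives

$$h_m+\sum_{n\in I\cap R}(h_n+h_{n+1})\le C\Delta. \tag{2.3}$$

By monotonicity,

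$$Q(\pi):=G(\pi)-\langle B(\pi),Y(\pi)\rangle=\sum_{j<n}\pi(j)\pi(n)\langle a_n-a_j,y_n-y_j\rangle$$

is a sum of nonnegative terms. For $n\in R$ let

$$\bar\pi=\frac{\pi_n+\pi_{n+1}}2=\frac{b\pi_n+c_n\mathbf 1_n}{b+c_n}.$$

Then $Q(\bar\pi)\ge Q(\pi_{n+1})/4$ and $Y_{n+1}-Y_n=\beta_nr_n-2c_nB(\bar\pi)$. Consequently,

$$\begin{aligned}\|Y_{n+1}\|^2-\|Y_n\|^2&=4c_n\big(Q(\bar\pi)-G(\bar\pi)\big)+2\beta_n\langle Y(\bar\pi),r_n\rangle\\&\ge\bar c\,Q(\pi_{n+1})-C(h_n+h_{n+1}).\end{aligned}$$

Since $Y_{n+1}=Y_n$ off $R$, (2.3) yields

$$\|Y_m\|^2\ge\|y_l\|^2+\bar c\sum_{n\in I\cap R}Q(\pi_{n+1})-C\Delta. \tag{2.4}$$

For the pairs occurring in (1), $\pi_{n+1}(j)\pi_{n+1}(n)\ge3^{-N}(\bar c/b)^2$. So (1) follows from (2.4).

For (2), use $\langle B_m,Y_m\rangle\le h_m$ and (2.4) to get

$$\|x_m-r_m\|^2=\|Y_m-bB_m\|^2\ge\|y_l\|^2+b^2\|B_m\|^2-C\Delta.$$

On the other hand, (2.1) gives $\|x_m\|\le\|y_l\|+\Delta$. Hence $B_m\to0$, $x_m-Y_m\to0$ and $G(\pi_m)\to0$ as $\Delta\to0$. Now apply Lemma 1(3) and maximality. ∎

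Nonexpansive maps are nearly affine where they are nearly isometric, an idea familiar from nonlinear ergodic theory [8]. We need a version for reflections with different steps. In the next lemma, $y_j,a_j$ are arbitrary vectors and $Y,B$ denote their averages.

**Lemma 3.** *Given $M>0$ and $0<\bar c<b$, there is $C_0$ such that for all $N\ge1$ and $\eta>0$ one can find $P\in\mathbb N$ and $\varepsilon>0$ with the following property. For $-P\le j\le N+P$ let $\|y_j\|,\|a_j\|\le M$, $c_j\in[\bar c,b]$ and $\xi_j=y_j-c_ja_j$. Suppose that, for all admissible indices,*

$$|\langle y_j,a_l\rangle+\langle a_j,y_l\rangle|\le\varepsilon,\qquad \|y_j+c_ja_j-\xi_{j-1}\|\le\varepsilon. \tag{2.5}$$

*Then for every convex combination $\xi=\sum_{0\le j<N}\mu_j\xi_j$ there are probability vectors $\pi^\pm$ on $[-P,N+P]$ such that $\|\xi-Y(\pi^\pm)\mp bB(\pi^\pm)\|\le\eta$ and*

$$\|Y(\pi^+)-Y(\pi^-)\|\le\eta+C_0\sup_{\omega>0}\frac{\omega}{1+\omega^2}\Big|\sum_{0\le j<N}\mu_j\prod_{0<l\le j}\frac{1+ic_l\omega}{1-ic_l\omega}\Big|.$$

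*Proof.* First suppose that (2.5) holds with $\varepsilon=0$. With $w_j^\pm=y_j\pm ba_j$ and $\beta_j=2c_j/(b+c_j)$, we have

$$\xi_{j-1}=\beta_jw_j^++(1-\beta_j)\xi_j,\qquad \xi_j=\beta_jw_j^-+(1-\beta_j)\xi_{j-1}.$$

Substitute the first identity repeatedly into $\xi$, and replace the remaining $\xi_{N+P}$ by $w_{N+P}^+$. Do the same backwards with the second identity, replacing $\xi_{-P}$ by $w_{-P}^-$. This produces probability vectors $\pi^\pm$, depending continuously on $(c_j)$ and $(\mu_j)$ alone, with

$$\Big\|\xi-\sum_j\pi^\pm(j)w_j^\pm\Big\|\le2bM(1-\bar c/b)^P.$$

Choose $P$ so that the right side is at most $\eta/4$.

The families $(w_j^+)$ and $(w_j^-)$ have the same Gram matrix. So there is an orthogonal map $U$ of the span of all $y_j,a_j$ with $Uw_j^+=w_j^-$. Since $y_j=(w_j^++w_j^-)/2$, the vector $Y(\pi^\pm)$ is within $\eta/4$ of $(\xi+U^{\pm1}\xi)/2$. It remains to estimate $(U-U^{-1})\xi/2$.

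Complexify and diagonalize $U$. The eigenvalue $-1$ contributes nothing. Any other eigenvalue equals $(1-ib\omega)/(1+ib\omega)$ with $\omega\in\mathbb R$. The components in its eigenspace satisfy $a_j=i\omega y_j$, and therefore

$$\xi_j=\frac{1-ic_j\omega}{1+ic_j\omega}\,\xi_{j-1}.$$

On this eigenspace, $(U-U^{-1})/2$ has modulus $2b|\omega|/(1+b^2\omega^2)$. The eigenspaces are orthogonal, and $\omega\mapsto-\omega$ amounts to conjugation. The second estimate follows, with $\eta/2$ in place of $\eta$ and with $C_0$ depending only on $M$ and $b$.

In general, the vectors can be placed in a Euclidean space of dimension $2(N+2P+1)$. The data then range over a compact set, on which both sides of the required inequalities are continuous. These inequalities are strict when $\varepsilon=0$, so they hold for some $\varepsilon>0$. ∎

The last lemma is a variant of Xu's lemma [9].

**Lemma 4.** *Let $\lambda_n\in[0,1)$, $\sum_n\lambda_n=\infty$, $\alpha_n\ge0$ and $\alpha_{n+1}\le(1-\lambda_n)\alpha_n+t_n$. Suppose that $\limsup t(W)\le0$ as $\min W\to\infty$ through intervals with $\lambda(W)\le2$. Then $\alpha_n\to0$.*

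*Proof.* Partition the indices into intervals $[l_k,l_{k+1})$ of $\lambda$-mass between $1$ and $2$. The weights $\prod_{n<j<m}(1-\lambda_j)$ lie in $[0,1]$ and are nondecreasing in $n$. Summation by parts therefore gives

$$\alpha_m\le e^{-\lambda([l_k,m))}\alpha_{l_k}+o(1),$$

uniformly for $l_k\le m\le l_{k+1}$. Taking $m=l_{k+1}$ shows that $\alpha_{l_k}\to0$, and the assertion follows. ∎

## 3. The relaxed proximal point algorithm

Ceng, Wu and Yao [3] analysed (1.1) for $c_n\ge\bar c$ and $\delta\le\rho_n\le1$ under the criterion of Han and He [10]:

$$\|e_n\|\le\eta_n\|\tilde x_n-x_n\|,\qquad \sum_n\eta_n^2<\infty.$$

In [6, Theorem 6] the range became $\delta\le\rho_n\le2-\delta$. With summable errors, $\sum_nd_n=\infty$ suffices if the steps also have bounded variation; see [4] and [6, Theorem 7]. When only $c_n\ge\bar c$ is known, the exact condition lies strictly between these two.

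**Theorem 5.** *For $(\rho_n)\subset[0,2]$ the following are equivalent:*

(a) *$\sum_n\rho_n=\infty$, and there is $K>0$ such that every interval $I$ satisfies*

$$\sum_{n\in I}\rho_n\le K\Big(1+\sum_{n\in I}\rho_n(2-\rho_n)\Big); \tag{3.1}$$

(b) *for all $H$, $A$, $x_0$ and all steps with $\inf_nc_n>0$, the sequence* (1.1) *with $e_n=0$ converges weakly to a point of $S$.*

*In that case the convergence persists if $\sum_n\rho_n\|e_n\|<\infty$, or if (with $0/0=0$)*

$$\|e_n\|\le\eta_n\|\tilde x_n-x_n\|,\qquad \limsup_n\eta_n<1,\qquad \sum_n\frac{\rho_n\eta_n^2}{2-\rho_n+\eta_n}<\infty. \tag{3.2}$$

This contains [6, Theorem 6]. Condition (a) allows $\rho_n\to0$. It also holds if $\rho_n\in[\delta,2-\delta]$ on a set with bounded gaps, even if $\rho_n=2$ everywhere else. It fails for $\rho_n=2-1/(n+1)$, although then $\sum_nd_n=\infty$.

*Proof.* We take $\kappa=1$.

*Sufficiency.* Here $v_n=\rho_n(\tilde x_n-y_n)$, so $\|v_n\|\le\rho_n\|e_n\|$. We first check, by an estimate of the kind used in [6], that (3.2) makes these norms summable.

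Let $\varepsilon_n$ be the general term of the series in (3.2). From $(\rho_n\eta_n)^2=\varepsilon_n(d_n+\rho_n\eta_n)$ we get $\rho_n\eta_n\le\varepsilon_n+\sqrt{\varepsilon_nd_n}$. Also $\|e_n\|\le\eta_n(s_n+\|e_n\|)$. Hence, for large $n$,

$$\|v_n\|\le C\big(\varepsilon_n+\sqrt{\varepsilon_nd_n}\big)s_n.$$

Since $s_n\le\|x_n-z\|$ for $z\in S$, Lemma 1(1) and Young's inequality give

$$\|x_{n+1}-z\|^2\le(1+C\varepsilon_n)\|x_n-z\|^2-\tfrac12d_ns_n^2.$$

Thus $(x_n)$ is bounded and $\sum_nd_ns_n^2<\infty$, whence $\sum_n\|v_n\|<\infty$.

In all cases, therefore, $\|x_n-z\|$ converges and $\sum_nE_n^z<\infty$ for every $z\in S$. The main point is that weak convergence passes backwards through a reflection:

$$n_k\in R,\quad n_k\to\infty,\quad x_{n_k+1}\rightharpoonup z\in S\quad\Longrightarrow\quad x_{n_k}\rightharpoonup z. \tag{3.3}$$

To prove this, we may assume that $x_{n_k}\rightharpoonup q$ and $1/c_{n_k}\to t\ge0$. Since $f_n\to0$, (2.1) gives $y_{n_k}\rightharpoonup y=(q+z)/2$ and $a_{n_k}\rightharpoonup a=t(y-z)$. Moreover, $\langle a_{n_k},y_{n_k}-z\rangle\to0$. Passing to the limit in Lemma 1(3), we obtain

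$$\langle w^*-a,w-y\rangle\ge t\|y-z\|^2\qquad(w^*\in Aw).$$

By maximality $a\in Ay$, and the choice $(w,w^*)=(y,a)$ gives $t\|y-z\|^2=0$. If $t>0$, then $q=z$. If $t=0$, then $y\in S$, so $\langle x_n,y-z\rangle$ converges. Hence $\langle q-z,y-z\rangle=0$, and again $q=z$.

Now let $x_{l_k}\rightharpoonup q$ be any weakly convergent subsequence. Choose intervals $I_k$ starting at $l_k$ with $2K\le\rho(I_k)\le2K+2$. Then $1\le d(I_k)\le4K+4$. By Lemma 1, $\sum_{n\in I_k}\|f_n\|\to0$, and $s_{m_k}\to0$ for suitable $m_k\in I_k$. Along a subsequence $x_{m_k}\rightharpoonup z$, and $z\in S$ by Lemma 1(3).

There are at most $2K+2$ reflecting indices in $[l_k,m_k)$, and we may assume that their number is constant. Between them, the iterates move by $o(1)$. Repeated use of (3.3) gives $q=z\in S$, so Opial's lemma applies.

*Necessity.* If $\sum_n\rho_n<\infty$, take $A=\mathrm{Id}$ on $\mathbb R$, $c_n=1/2$ and $x_0=1$. Then $x_n=\prod_{j<n}(1-\rho_j/3)\not\to0$.

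Suppose that (3.1) fails for every $K$, and let $0<\varepsilon\le1$. Any interval $I$ splits into at most $1+2d(I)/\varepsilon$ intervals, each a singleton or of $d$-mass at most $\varepsilon$. So there are intervals with $d$-mass at most $\varepsilon$ and arbitrarily large $\rho$-mass. They contain arbitrarily many reflecting indices. After deleting an initial part, they can be taken to start arbitrarily late.

We make the following choices in order.

1. Take even integers $N_k>0$, $k\ge1$, with $\sum_k1/N_k\le1/100$ and $N_k\ge16N_j^2$ for $j<k$.
2. Take successive disjoint intervals $I_k$, each with exactly $2N_k$ reflecting indices, such that $\sum_kd(I_k)\le1/100$.
3. Take $\alpha_k>0$ with $\sum_k\alpha_k\min I_k\le1/100$.
4. Take $\gamma_k\ge\max\{1,2/\alpha_k,2/\alpha_{k+1}\}$ with $\gamma_k\ge8N_j^2\gamma_j$ for $j<k$.

Let $q_0,q_1,\dots$ be an orthonormal basis of $H=\ell^2$. On $H_k=\operatorname{span}\{q_0,q_k,q_{k+1}\}$, the permutation $q_k\mapsto q_0\mapsto q_{k+1}\mapsto q_k$ is a rotation through $2\pi/3$. Let $O_k$ be the rotation through $2\pi/(3N_k)$ about the same oriented axis, and put $M_k=-(1-N_k^{-2})O_k$. Consider the pairs

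$$(0,0),\qquad(q_k,\alpha_kq_k),\qquad\Big(\frac{\xi+M_k\xi}2,\frac{\xi-M_k\xi}{2\gamma_k}\Big)\qquad(k\ge1,\ \xi\in H_k,\ \|\xi\|=1).$$

A pair $(y,a)$ of the third kind satisfies

$$\|y\|\le2/N_k,\qquad\|a\|\le1/\gamma_k,\qquad\langle y,a\rangle\ge1/(4N_k^2\gamma_k).$$

These pairs form a monotone set. For two pairs of the third kind with the same $k$, this follows from $\|M_k\|\le1$. If their levels are $j<k$, the monotonicity product is at least

$$\frac1{4N_j^2\gamma_j}-\frac2{N_k\gamma_j}-\frac1{\gamma_k}\ge0.$$

For $(q_j,\alpha_jq_j)$ and a pair of the third kind, either $q_j\perp H_k$, or $j\in\{k,k+1\}$ and the product is at least $\alpha_j/2-1/\gamma_k\ge0$. The other cases are immediate.

Let $A$ be a maximal monotone extension. Put $c_n=\gamma_k$ on $I_k$ and $c_n=1$ elsewhere. Define $\hat x_0=q_1$, $\hat x_{n+1}=-O_k\hat x_n$ for $n\in I_k\cap R$, and $\hat x_{n+1}=\hat x_n$ otherwise. During $I_k$, this sequence travels from $q_k$ through $q_0$ to $q_{k+1}$.

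The error $\|\hat x_{n+1}-T_n\hat x_n\|$ is at most $2\alpha_k$ in the gap before $I_k$, and at most $d_n+N_k^{-2}\mathbf 1_R(n)$ on $I_k$. These errors total less than $1/4$. By nonexpansiveness, the exact iterates from $x_0=q_1$ stay within $1/4$ of $\hat x_n$. Hence $\langle x_n,q_0\rangle$ diverges. ∎

## 4. The contraction-proximal point algorithm

Wang and Cui [11] removed the condition $c_{n+1}-c_n\to0$ from [6, Theorem 8]. Cui and Ceng [12] admitted factors in compact subsets of $(0,2)$, and Ouyang [13] gave further sufficient conditions.

For $\rho_n\equiv2$ and constant steps, (1.2) is Halpern's iteration for an arbitrary nonexpansive map. Here the conditions $\lambda_n\to0$ and $\sum_n\lambda_n=\infty$ are not enough [14]. See [9, 15] for sufficient conditions, and [16] for recent rates. For variable steps at this endpoint, the results known to us need a quantitative restriction such as $\sum_n|c_{n+1}-c_n|<\infty$ (compare [17]).

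To state our criterion, call an interval *short* if $\lambda(I)+d(I)\le3$. The symbols $\lim_I$ and $\limsup_I$ refer to $\min I\to\infty$ through short intervals. For $N\ge1$ and $m\in\mathbb Z$, put $I^m=\{n\in I:m\le\tau_n<m+N\}$ and

$$\theta_n(\omega)=2\sum_{j\in R,\ j\le n}\arctan(c_j\omega),\qquad F_m(\omega)=\sum_{n\in I^m}\lambda_ne^{i\theta_n(\omega)},$$

$$\Phi_N(I)=\frac1N\sum_{m\in\mathbb Z}\ \sup_{\omega>0}\frac{\omega}{1+\omega^2}|F_m(\omega)|.$$

Each $n\in I$ belongs to exactly $N$ of the sets $I^m$, so $\Phi_N(I)\le\lambda(I)$.

A *slow rescaling* is a sequence $(\gamma_n)$ with $0<\inf_n\gamma_n\le\sup_n\gamma_n<\infty$ and $\gamma_n-\gamma_{n-1}=o(\rho_n)$. If $\inf_n\rho_n>0$, the last condition just says that $\gamma_n-\gamma_{n-1}\to0$.

**Theorem 6.** *Let $\lambda_n\in[0,1)$, $\rho_n\in[0,2]$ and $c_n\ge\bar c>0$. Fix $\kappa\in(0,1]$ and assume* (2.2). *The following are equivalent:*

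(a) *for every slow rescaling $(\gamma_n)$ and all $H$, $A$, $u$, $x_0$, the sequence* (1.2) *with steps $\gamma_nc_n$ and $e_n=0$ converges strongly to $P_S(u)$;*

(b) *the same holds for $u=1$, $x_0=0$ and three operators on $\mathbb C=\mathbb R^2$: zero, multiplication by $i$, and the normal cone to $\{0\}$;*

(c) *$\sum_n\lambda_n=\infty$, and*

$$\lim_I\sum_{n\in I}(-1)^{\tau_n}\lambda_n=0, \tag{4.1}$$

$$\lim_{N\to\infty}\ \limsup_I\Phi_N(I)=0. \tag{4.2}$$

*In that case the convergence in* (a) *persists if $\sum_n\|e_n\|<\infty$ or $\|e_n\|=o(\lambda_n)$.*

Singletons are short, so (4.1) includes $\lambda_n\to0$. The use of a rotation to obstruct an anchored method appears, in continuous time, in [18].

*Proof.* Clearly (a) implies (b).

**(b) implies (c).** For $A=0$ we have $x_n=1-\prod_{j<n}(1-\lambda_j)$, so $\sum_n\lambda_n=\infty$.

For $A=i$ and steps $c_n'=\gamma_nc_n$, the map $T_n$ is multiplication by $1-\rho_nic_n'/(1+ic_n')$. Put $\Theta_n=2\sum_{j\in R,\,j\le n}\arctan c_j'$. The multiplier is within $d_n/\kappa$ of $e^{-i(\Theta_n-\Theta_{n-1})}$. Hence

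$$x_{n+1}e^{i\Theta_n}-x_ne^{i\Theta_{n-1}}=\lambda_ne^{i\Theta_n}+O\big((\lambda_n+d_n)|x_n|\big).$$

Since $x_n\to0$, summation gives

$$\lim_I\sum_{n\in I}\lambda_ne^{i\Theta_n}=0. \tag{4.3}$$

For the normal cone the multiplier is $1-\rho_n$. The same argument, with $\Theta_n=\pi\tau_n$, gives (4.1).

If $R$ is finite, (4.1) says that $\lim_I\lambda(I)=0$, and (4.2) follows. So let $R$ be infinite, and suppose that (4.2) fails. We construct a slow rescaling that violates (4.3).

There are $\varepsilon\in(0,1)$, integers $N_k\to\infty$ and short intervals $I_k$, each as late as we please, with $\Phi_{N_k}(I_k)\ge2\varepsilon$. Put $K=3/\varepsilon$. Since $\omega/(1+\omega^2)\le1/K$ outside $[1/K,K]$, we can choose, for each $k$, frequencies $\omega_m\in[1/K,K]$ with

$$\frac1{N_k}\sum_m|F_m(\omega_m)|\ge\varepsilon.$$

Let $P_k=\lfloor\sqrt{N_k}\rfloor$, and let $h_m$ be the $\lambda$-mass of $\{n\in I_k:m\le\tau_n<m+3P_k\}$. Then $\sum_mh_m\le9P_k$. For large $k$, some residue class modulo $N_k$ therefore satisfies

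$$\sum_{m\text{ in the class}}\big(|F_m(\omega_m)|-2h_m\big)\ge\varepsilon/2. \tag{4.4}$$

Select the windows $[m,m+N_k)$ of this class for which $I_k^m\ne\emptyset$. By taking the $I_k$ late enough, we make all selected windows disjoint subsets of the positive integers.

We set $\gamma_n=\chi(\tau_n)$, where $\chi(0)=1$ and $\chi$ does not change outside the selected windows. Treat these windows in increasing order. On the first $P_k$ places of a window, let $\chi$ move linearly to $\omega_m$. On the remaining places put

$$\chi(j)=\omega_m+t\max\{0,\,1-|j-m-2P_k|/P_k\},$$

with $t\in[0,1]$ to be chosen.

For $m+3P_k\le\tau_n<m+N_k$, the difference $\Theta_n-\theta_n(\omega_m)$ is a constant that depends continuously on $t$. As $t$ runs from $0$ to $1$, at least $P_k$ values of $\chi$ increase by at least $1/2$. The constant thus increases by at least a fixed positive multiple of $P_k$, which exceeds $2\pi$ for large $k$. Choose $t$ so that it equals $-\arg F_m(\omega_m)$ modulo $2\pi$. Then

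$$\operatorname{Re}\sum_{n\in I_k^m}\lambda_ne^{i\Theta_n}\ge|F_m(\omega_m)|-2h_m.$$

The function $\chi$ takes values in $[1/K,K+1]$ and its increments tend to zero. Since $\tau_n$ changes only when $\rho_n>1$, the sequence $(\gamma_n)$ is a slow rescaling. Now (4.4) contradicts (4.3).

**(c) implies (a).** We proceed in four steps.

*Step 1: reductions.* For short $I$ we have $\rho(I^m)\le2N+3/\kappa$. So, for fixed $N$, a slow rescaling differs by $o(1)$ on $I^m$ from its first value $\gamma$ there, uniformly in $m$. Also $0\le\partial_\gamma\arctan(\gamma c\omega)\le1/(2\gamma)$. The sums formed with the rescaled steps therefore have modulus at most

$$|F_m(\gamma\omega)|+o(1)\lambda(I^m),$$

uniformly in $\omega>0$. Replacing $\omega$ by $\gamma\omega$ changes $\omega/(1+\omega^2)$ by a bounded factor. Thus (c) and (2.2) survive rescaling, and we may assume $\gamma_n\equiv1$.

The distance $\alpha_n$ between the exact and inexact iterates satisfies $\alpha_{n+1}\le(1-\lambda_n)\alpha_n+\|e_n\|$. By Lemma 4 we may assume $e_n=0$.

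Let $p=P_S(u)$. Then $\|x_n-p\|\le\max\{\|u-p\|,\|x_0-p\|\}$, and Section 2 applies with $\|v_n\|\le C\lambda_n$. By Lemma 1, for each $z\in S$ the quantity $g^z(I)$ is bounded over all short intervals.

*Step 2: the weights do not concentrate.* For short $I$, let $\mu_j$ be the $\lambda$-mass of $\{n\in I:\tau_n=j\}$. We claim that

$$\lim_I\max_j\mu_j=0. \tag{4.5}$$

Let $\sigma$ be the probability measure on $\mathbb R$ with density $b/(\pi(1+b^2\omega^2))$. For $l\le n$, the Poisson formula for the upper half-plane, at the point $i/b$, gives

$$\int e^{i(\theta_n-\theta_l)}\,d\sigma=\prod_{j\in R,\ l<j\le n}\frac{b-c_j}{b+c_j}\ge0.$$

Consequently $\mu_j\le\int|F_m|\,d\sigma$ whenever $m\le j<m+N$. Average over these $N$ values of $m$. Since $|F_m|$ is even, we obtain, for every $K>1$,

$$\mu_j\le2K\Phi_N(I)+3\sigma\{\omega:|\omega|\notin[1/K,K]\}.$$

Letting $\min I$, then $N$, then $K$ tend to infinity proves (4.5).

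*Step 3: averages over short intervals.* Let $I_k$ be short, with $\min I_k\to\infty$ and $\inf_k\lambda(I_k)>0$. Suppose that

$$\bar x_k=\frac1{\lambda(I_k)}\sum_{n\in I_k}\lambda_nx_{n+1}\rightharpoonup\bar x.$$

We show that $\bar x\in S$. Translate so that $0\in S$. Given $\eta>0$, choose $N$ with $\limsup_I\Phi_N(I)<\eta$, and take $P,\varepsilon$ from Lemma 3.

Let $n_j$ be the reflecting index with $\tau_{n_j}=j$. Call $m$ *regular* if:

- the indices $n_{m-P},\dots,n_{m+N+P}$ exist and lie in $I_k$;
- the data $y_n,a_n,c_n$ at these indices satisfy (2.5);
- $g^0([n_{m-P},n_{m+N+P}])\le\eta$.

The number of irregular $m$ with $I_k^m\ne\emptyset$ is bounded independently of $k$. Indeed, the first requirement excludes boundedly many $m$ at each end. For the others, note that

$$|\langle y_j,a_n\rangle+\langle a_j,y_n\rangle|\le g_j^0+g_n^0+\langle a_n-a_j,y_n-y_j\rangle\qquad(j,n\in R).$$

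The second expression in (2.5) is bounded by the sum of the intervening $\|f_n\|$. Each index or pair occurs in at most $N+2P+1$ windows. The assertion thus follows from Lemma 2(1) and the bound on $g^0(I_k)$. By (4.5), the sum of $\lambda(I_k^m)$ over irregular $m$ tends to zero.

For regular $m$ with $\lambda(I_k^m)>0$, apply Lemma 3 with the weights $\mu_{m+j}/\lambda(I_k^m)$. If $n\in I_k^m$ and $\tau_n=m+j$, then $\|x_{n+1}-\xi_j\|\le\eta$ by (2.1). Average the resulting probability vectors with weights proportional to $\lambda(I_k^m)$. Since $\sum_m\lambda(I_k^m)=N\lambda(I_k)$, for large $k$ we obtain probability vectors $\pi_k^\pm$ on $I_k\cap R$ with

$$\|\bar x_k-Y(\pi_k^\pm)\mp bB(\pi_k^\pm)\|\le3\eta,\qquad\|Y(\pi_k^+)-Y(\pi_k^-)\|\le C\eta,\qquad\max_n\pi_k^\pm(n)\le\eta.$$

Here $C$ is independent of $\eta$. The last estimate uses (4.5) and the bounded overlap of the windows.

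By a diagonal choice, all three quantities may be assumed to tend to zero. Then, for every $z\in S$,

$$G^z(\pi_k^\pm)\le g^z(I_k)\max_n\pi_k^\pm(n)\to0.$$

Along a subsequence, $Y(\pi_k^\pm)\rightharpoonup\bar y$ and $B(\pi_k^\pm)\rightharpoonup\pm h$, where $h=(\bar x-\bar y)/b$. Lemma 1(3) gives

$$\langle w^*,\bar y-w\rangle\pm\langle h,w-z\rangle\le0\qquad(w^*\in Aw,\ z\in S).$$

Adding the two inequalities shows that $\bar y\in S$. Taking $z=\bar y$ and $(w,w^*)=(y_n,a_n)$, we then get

$$|\langle h,y_n-\bar y\rangle|\le\langle a_n,y_n-\bar y\rangle.$$

Put $\varphi_n=(-1)^{\tau_n}\langle h,x_{n+1}-\bar y\rangle$. On $R$ we have $x_{n+1}+x_n=2y_n+f_n$, and off $R$ we have $x_{n+1}-x_n=f_n$. Hence $|\varphi_n-\varphi_{n-1}|\le Cg_n^{\bar y}$, so the variation of $(\varphi_n)$ on $I_k$ is bounded in $k$. Subintervals of $I_k$ are short. Summation by parts and (4.1) therefore give

$$\sum_{n\in I_k}\lambda_n(-1)^{\tau_n}\varphi_n\to0.$$

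Thus $b\|h\|^2=\langle h,\bar x-\bar y\rangle=0$, and $\bar x=\bar y\in S$.

*Step 4: conclusion.* The numbers $t_n=\langle u-p,x_{n+1}-p\rangle$ are bounded, and $\langle u-p,z-p\rangle\le0$ for $z\in S$. Step 3 therefore implies

$$\limsup_I\sum_{n\in I}\lambda_nt_n\le0. \tag{4.6}$$

Partition the indices into successive intervals $D_k$ with $1\le\lambda(D_k)+d(D_k)\le3$, and fix $\eta>0$. There is $\varepsilon>0$ such that

$$(\lambda+E^p)(D_{k-1}\cup D_k)\le\varepsilon\quad\Longrightarrow\quad t_n\le\eta\ \text{ for all }n\in D_k. \tag{4.7}$$

Indeed, for $\varepsilon\le1/2$ the premise gives $d(D_{k-1})\ge1/2$. By Lemma 1, some $l\in D_{k-1}$ has $s_l^2\le2\varepsilon$, and $g^p([l,n+1))\le C\sqrt\varepsilon$ for $n\in D_k$. Failure of (4.7) for arbitrarily small $\varepsilon$ would thus contradict Lemma 2(2).

Let $W$ be a late interval with $\lambda(W)\le2$. The blocks $D_k$ meeting $W$, together with the preceding block, have $\lambda$-mass at most $11$. Their $E^p$-mass is bounded by Lemma 1(2). So at most $C/\varepsilon$ of the blocks meeting $W$ violate the premise of (4.7). Apply (4.6) to their intersections with $W$, and (4.7) to the other blocks. This gives

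$$\sum_{n\in W}\lambda_nt_n\le2\eta+o(1)\qquad(\min W\to\infty).$$

Finally,

$$\|x_{n+1}-p\|^2\le(1-\lambda_n)\|x_n-p\|^2+2\lambda_nt_n.$$

Since $\eta$ is arbitrary, Lemma 4 yields $x_n\to p$. ∎

Our first consequence describes the coefficients that require no regularity of the steps.

**Corollary 7.** *Let $\lambda_n\in[0,1)$ and $\rho_n\in[0,2]$. The exact sequence* (1.2) *converges strongly to $P_S(u)$ for all $H,A,u,x_0$ and all steps bounded away from $0$ and $\infty$ if and only if*

$$\sum_n\lambda_n=\infty\qquad\text{and}\qquad\lim_I\lambda(I)=0. \tag{4.8}$$

*In that case it converges for all steps with $\inf_nc_n>0$ that satisfy* (2.2) *for some $\kappa$, and the errors of Theorem 6 are allowed.*

*Proof.* Condition (4.8) implies (4.1) and (4.2). Conversely, take $\kappa=1$. As above, $\sum_n\lambda_n=\infty$, and (4.3) holds for each admissible sequence of steps.

Let $m_0,m_1,m_2$ be the $\lambda$-masses in $I$ of the three classes of $\tau_n$ modulo $3$. For $c_n\equiv\sqrt3$, (4.3) gives $m_j-m_l\to0$. Next take $c_n=1,2,3$ when $\tau_n\equiv1,2,0$, respectively. Then $e^{i\Theta_n}$ equals $i$, $-(4+3i)/5$ and $1$ on these classes. The sum of these values is nonzero, so (4.3) forces $m_j\to0$. ∎

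Condition (4.8) holds if $\sum_n\lambda_n=\infty$ and $\lambda_n=o(\rho_n(2-\rho_n))$. Moreover, (2.2) holds for small $\kappa$ whenever $\limsup_n\rho_n<2$. So the corollary contains [6, Theorems 8 and 9] and the parameter ranges of [11, 12].

The next consequence allows $\rho_n\equiv2$.

**Corollary 8.** *Assume that:*

(a) *$\lambda_n\in(0,1)$, $\lambda_n\to0$ and $\sum_n\lambda_n=\infty$;*

(b) *$0<\delta\le\rho_n\le2$ and $0<\bar c\le c_n\le\tilde c$;*

(c) *the numbers $\varepsilon_n=\lambda_n/(c_n+c_{n+1})$ satisfy $|\varepsilon_{n+1}-\varepsilon_n|\le o(\lambda_n+d_n)+\sigma_n$ for some summable $\sigma_n\ge0$;*

(d) *$\sum_n\|e_n\|<\infty$ or $\|e_n\|=o(\lambda_n)$.*

*Then* (1.2) *converges strongly to $P_S(u)$. Condition* (c) *holds, in particular, if $c_{n+2}-c_n\to0$ and either $\lambda_{n+1}/\lambda_n\to1$ or $\sum_n|\lambda_{n+1}-\lambda_n|<\infty$.*

*Proof.* Take $\kappa=1$. A short interval contains at most $3/\delta$ indices outside $R$. For $n\in R$,

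$$c_n\big(e^{i\theta_n}+e^{i\theta_{n-1}}\big)=\frac{e^{i\theta_n}-e^{i\theta_{n-1}}}{i\omega}.$$

Hence the sums of $(c_n+c_{n+1})e^{i\theta_n(\omega)}$ over short intervals are bounded by $C(1+1/\omega)$. Let $V(I)$ be the variation of $(\varepsilon_n)$ on $I$, so that $\lim_IV(I)=0$. Summation by parts gives

$$\Big|\sum_{n\in I}\lambda_ne^{i\theta_n(\omega)}\Big|\le C(1+1/\omega)\Big(\min_{n\in I}\varepsilon_n+V(I)\Big).$$

Letting $\omega\to\infty$ proves (4.1).

Now apply the estimate to each $I^m$. All but at most $2N$ of the nonempty $I^m$ have at least $N$ elements, and for these $\min_{I^m}\varepsilon_n\le C\lambda(I^m)/N$. Therefore

$$\Phi_N(I)\le C\Big(\frac1N+\max_{n\in I}\varepsilon_n+V(I)\Big),$$

which proves (4.2). The last assertion follows from

$$|\varepsilon_{n+1}-\varepsilon_n|\le C\big(|\lambda_{n+1}-\lambda_n|+\lambda_n|c_{n+2}-c_n|\big).\qquad∎$$

For instance, let $\rho_n\equiv2$ and $\lambda_n=1/(n+2)$. Convergence holds for all steps in $[\bar c,\tilde c]$ with $c_{n+1}-c_n\to0$, and for all steps of period two. By the proof of Corollary 7, it can fail for the steps $1,2,3,1,2,3,\dots$.

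Finally, the rescalings cannot be omitted from Theorem 6, even if all plane rotations are added to the test operators.

**Example 9.** *There are parameters with $\rho_n\equiv2$, $c_n\to1$, $\lambda_n\to0$ and $\sum_n\lambda_n=\infty$ with the following property. The exact sequence* (1.2) *converges to $P_S(u)$ for every operator $i\omega$, $\omega\ge0$, on $\mathbb C$, and for the normal cone to $\{0\}$. Yet it fails to converge weakly for some $H$, $A$, $u$ and $x_0$.*

*Proof.* Let $H=\ell^2\oplus\ell^2$. Let $(q_j)_{j\ge0}$ be the basis of the first summand, and let $Uq_j=q_{j+1}$. We define a nonexpansive map $T$ on a subset of $H$, and then choose $A$ so that $2J_1-\mathrm{Id}$ extends $T$. Begin with $T0=0$ and $Tq_j=Uq_j$ for all $j$.

*The operator.* At stage $k\ge1$ put $c=1+1/k$, $\varepsilon_k=4^{-k-1}$, $r=(1-c)/(1+c)$ and

$$W=2\big((1+c)\mathrm{Id}+(1-c)U\big)^{-1},\qquad V=(U+r\,\mathrm{Id})(\mathrm{Id}+rU)^{-1}.$$

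Then $\|W\|\le1$, and $V$ is an isometry commuting with $U$. If $T(Wx)=UWx$, then $(Wx-UWx)/2\in A\big((Wx+UWx)/2\big)$. It follows that $2J_cx-x=Vx$.

The coordinates of $V^Lq_0$ are Fourier coefficients of $e^{iL\psi}$, where $\psi'(t)=(1-r^2)/(1+2r\cos t+r^2)$. Van der Corput's lemma [19, Chapter VIII] bounds $|\int e^{i\phi}|$ by $C\mu^{-1/2}$ on any interval where $|\phi''|\ge\mu$. Since $\psi''$ vanishes only on $\pi\mathbb Z$, these coordinates tend to zero uniformly as $L\to\infty$. Fix $L=L_k$ so that all have modulus at most $\varepsilon_k/2$.

At stage $k$ we build $k+1$ *routes*, one after another. Each uses integers $m,m',t\ge1$ and previously unused basis vectors $z_1,\dots,z_t$ of the second summand. Set $T=U$ at the points

$$WV^lq_m\quad(0\le l<L),\qquad U^jV^Lq_m\quad(0\le j<m'). \tag{4.9}$$

Call $w=U^{m'}V^Lq_m$ the *exit* of the route, and set

$$Tw=(1-\varepsilon_k)z_1,\qquad Tz_j=z_{j+1}\quad(j<t),\qquad Tz_t=q_0.$$

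The points (4.9) have norm at most $1$ and lie in the range of $U^m$. Choose $m$ so large that their inner products with each earlier exit, of stage $k'$ say, have modulus at most $\varepsilon_{k'}/2$. Then choose $m'$ so large that $|\langle w,x\rangle|\le\varepsilon_k/2$ for the points $x=WV^lq_m$, $0\le l<L$, and for the finitely many points added by earlier routes. The same bound holds for every $x=q_j$, and $w$ is orthogonal to the second family in (4.9).

The map $T$ is nonexpansive. Indeed, it preserves norms except at exits, where the squared norm drops by at least $\varepsilon_k$. For distinct points that are not exits, $\langle Tx,Tx'\rangle\ge\langle x,x'\rangle$. If one of the two points is an exit, then $\langle Tx,Tx'\rangle=0$, and $2\langle x,x'\rangle$ is at most the sum of the two drops.

*The parameters.* Running a route means taking $m$ steps of size $1$, then $L$ steps of size $c$, then $m'+t+1$ steps of size $1$. The composition of these reflections is nonexpansive and moves $q_0$ by at most $\varepsilon_k$. Number the routes of stage $k$ by $l=0,\dots,k$. Choose their lengths $t$ so that route $l$ has exactly $l$ more unit steps than route $0$.

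In stage $k$ we make $2^k$ runs. The $s$-th run uses route $l$, where $2^l$ is the largest power of $2$ dividing $s$. Put $\lambda_n=2^{-k}$ at the last step of each run, and $\lambda_n=0$ otherwise. Then $c_n\to1$, $\lambda_n\to0$ and $\sum_n\lambda_n=\infty$.

For $u=x_0=q_0$, the iterate after each run is within $\sum_k2^k\varepsilon_k=1/4$ of $q_0$. The next iterate is within $1/4$ of $q_1$. So $(x_n)$ does not converge weakly.

*The plane operators.* The case $A=0$ is clear. Otherwise put $\alpha=2\arctan\omega$, with $\alpha=\pi$ for the normal cone. The reflections in the first $s$ runs of stage $k$ compose to multiplication by $e^{-i(s\phi-\alpha\nu(s))}$. Here $\nu(s)$ is the binary digit sum of $s$, and $\phi$ depends only on $k$ and $\omega$. Following Gelfond [20], write

$$\sum_{0\le s<2^l}e^{i(s\phi-\alpha\nu(s))}=\prod_{0\le j<l}\big(1+e^{i(2^j\phi-\alpha)}\big).$$

Since $0<\alpha\le\pi$, we have $\max_t|1+e^{it}|\,|1+e^{i(2t+\alpha)}|<4$. Pairing consecutive factors bounds the product by $C\vartheta^l$ for some $\vartheta\in(1,2)$, uniformly in $\phi$. By dyadic decomposition, all partial sums up to $2^k$ are $O(\vartheta^k)$.

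Summation by parts now shows that the anchor terms of stage $k$ contribute $O((\vartheta/2)^k)$ to each iterate of that stage. The contribution of the stage's initial point never grows, and it shrinks by a factor of at most $e^{-1}$ by the end of the stage. Hence $x_n\to0=P_S(u)$. ∎

**Abbreviations**

CPPA: contraction-proximal point algorithm; RPPA: relaxed proximal point algorithm.
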